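# Duality Gap of Risk-constrained Linear Quadratic Regulator with Structured Feedback in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning methods for the risk-constrained linear quadratic regulator (LQR) with structured feedback pass from the Lagrangian dual to its minimax counterpart. We study how far apart the two optimal values can be on a network of $N$ agents. Closed-loop stability alone can hold the gap at a quarter of the optimal cost, even on a line. If the agents can cancel the dynamics that drive them, the relative gap vanishes on every graph of at most quadratic growth, with no assumption on stability margins. Under a uniform stability condition, we determine the worst-case gap on every bounded-degree graph up to a constant factor. Its order is $1$ on lines, $\log N$ on binary trees, $\sqrt N$ on square grids, and $N$ on expanders. An exactly solvable ring shows that identical agents may need different gains.

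## I. Introduction

The mean-variance risk constraint of Tsiamis et al. [1] limits the fluctuations of the LQR state penalty. Without structural restrictions on the controller, it can be dualized at no loss [1], [2]. Strong duality also holds for unstructured LQR with several quadratic constraints under the conditions of [3].

Kwon, Ye, Gupta, and Zhu [4] brought this constraint to networked systems, where the gain must be sparse. They form the dual problem, exchange its maximum and minimum, and apply gradient descent with a max-oracle (GDmax). Their guarantees concern stationary points and do not compare the two optimal values. Since the structured stabilizing set can have many components [5], those values need not agree.

This paper asks *how much the exchange costs, and whether a large network makes it harmless*. There is reason to expect that it does. For a separable problem with one coupling constraint, the Shapley–Folkman lemma bounds the gap independently of the number of blocks [6], [7]. Networked LQR is not separable, however, and mixing the rows of two stabilizing gains can make its cost infinite. Near-optimality results for truncated LQR gains [8] let the communication radius grow, whereas here the pattern is fixed. We know of no earlier estimate of this gap in terms of the network.

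We give three answers. First, there are line networks of every size whose gap is at least a quarter of the optimal cost (Theorem 1). Second, sufficient actuation removes this obstruction on lines, planar grids, and all other graphs of at most quadratic growth (Theorem 2). Third, under a uniform stability condition, the worst-case gap on a given graph is proportional to an explicit cut parameter. It is $o(N)$ exactly when the treewidth is $o(N)$ (Theorem 3 and Corollary 1).

The upper bounds use a low-risk gain in one region and a low-cost gain in another, by analogy with phase coexistence in statistical mechanics [9]. The difficulty is to keep the interface stable. We combine a spatial version of the frozen-parameter method [10] with the robustness identity of system level synthesis [11]. When no stability margin is available, we measure the width of the interface in a metric built from the closed-loop variances.

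Sec. II states the problem. Secs. III and IV treat actuation and topology, respectively. Sec. V solves a test network exactly, and Sec. VI concludes. Proofs are in the Appendix.

**Notations:** $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For $X(z)=\sum_kX_kz^k$, put $\|X\|_2^2=\sum_k\|X_k\|_F^2$ and $\|X\|_\infty=\max_{|z|\le1}\|X(z)\|$. In a graph, $\mathcal B(i,r)$ is the ball of radius $r$ around $i$, $\mathcal N_i=\mathcal B(i,1)$, and $\partial S$ is the set of edges leaving $S$. We write $g(S)=\sum_{i\in S}g_i$. The projection onto the coordinates of agent $i$ is $\Pi_i$, and $\Pi_S=\sum_{i\in S}\Pi_i$.

## II. Problem Formulation

Let $G$ be a connected graph on a set $\mathcal V$ of $N\ge2$ agents, with degrees at most $\Delta$. Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-Kx_t,\qquad K\in\mathcal K .$$
The noise is i.i.d. with zero mean, covariance $W$, and finite fourth moments. As in [4], the subspace $\mathcal K$ is obtained by fixing some entries of $K$ at zero. We assume that it contains a stabilizing gain, and all minima below are over such gains.

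With cost weights $Q,R$, we call the system a **$\kappa$-network** on $G$ if:

- each agent has between $1$ and $\kappa$ states and at most $\kappa$ inputs;
- $B,Q,R,W$ are block diagonal, and block $(i,j)$ of $A$ and of every $K\in\mathcal K$ vanishes unless $j\in\mathcal N_i$;
- $\|A\|,\|B\|\le\kappa$ and $\kappa^{-1}I\preceq Q,R,W\preceq\kappa I$.

Let $\Sigma_K$ be the stationary state covariance, and put
$$R_0(K)=\operatorname{tr}\big((Q+K^\top RK)\Sigma_K\big),\qquad R_1(K)=4\operatorname{tr}(QWQ\Sigma_K).$$
The mean-variance risk equals $R_1(K)$ plus a constant [1], because its third-moment term has zero mean here. The design problem is to minimize $R_0$ subject to $R_1\le\delta$.

Fix a multiplier bound $\Lambda\ge1$, and let
$$\mathcal L(K,\lambda)=R_0(K)+\lambda(R_1(K)-\delta),\qquad \Phi(K)=\max_{0\le\lambda\le\Lambda}\mathcal L(K,\lambda).$$
The dual and minimax values of [4], and their gap, are
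$$d^*=\max_{0\le\lambda\le\Lambda}\min_{K\in\mathcal K}\mathcal L(K,\lambda),\qquad p^*=\min_{K\in\mathcal K}\Phi(K),\qquad \Gamma=p^*-d^*\ge0 .$$
Since $p^*\ge N/\kappa^2$, a gap of order $o(N)$ is negligible relative to the cost. Unless stated otherwise, $C$ denotes a constant that depends only on $\kappa,\Delta,\Lambda$ and may change from line to line.

**Lemma 1 (Critical pair).** *Suppose $\Gamma>0$, and let $\lambda^*$ be any dual maximizer. Then $\mathcal L(\cdot,\lambda^*)$ has minimizers $K^-,K^+$ with $R_1(K^-)<\delta<R_1(K^+)$.*

Consequently, some $\theta\in(0,1)$ satisfies
$$(1-\theta)R_1(K^-)+\theta R_1(K^+)=\delta,\qquad (1-\theta)R_0(K^-)+\theta R_0(K^+)=d^*. \tag{1}$$
The question is whether a single static gain can imitate this average.

Our examples use the following device. A **meter** for a linear form $\ell(x,u)$, with weights $(q,\varrho)$, is an additional state obeying $z_{t+1}=\ell(x_t,u_t)+\text{noise}$. Its $Q$-entry is $q>0$, and its independent noise has variance $\varrho/q^2>0$. It adds $q\operatorname{Var}\ell+\varrho/q$ to $R_0$, and it adds $\varrho\operatorname{Var}\ell$ plus a constant to $R_1/4$.

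## III. The Role of Actuation

A line can be divided anywhere by deleting one edge. Even so, its gap need not become negligible.

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for every $N\ge2$, some strictly feasible $\kappa$-network on the $N$-vertex path satisfies $\Gamma\ge p^*/4\ge N$ for all $\Lambda\ge1$.*

In this network, stability forces all agents to make the same binary choice. Neither a sharp nor a gradual interface between the two choices is possible. The proof is in Appendix B.

To see when an interface can be built, define
$$M_0(K)=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix},\qquad M_1(K)=2W^{1/2}Q,\qquad M_2(K)=A-BK,$$
and $\mathcal R_K(z)=(I-zM_2(K))^{-1}$. The rows $\Pi_iM_q(K)$ belonging to agent $i$ depend only on $\Pi_iK$. For $q=0,1$, we have $R_q=\sum_iJ_{q,i}$, where
$$J_{q,i}(K)=\|\Pi_iM_q(K)\mathcal R_KW^{1/2}\|_2^2 .$$

Let each agent $i$ select a stabilizing gain $K^{(i)}\in\mathcal K$ and implement its own rows of that gain. The resulting **spliced gain** is $\hat K=\sum_i\Pi_iK^{(i)}\in\mathcal K$. Put $\bar R_q=\sum_iJ_{q,i}(K^{(i)})$ and
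$$Z_q=\sum_i\Pi_iM_q(K^{(i)})\mathcal R_{K^{(i)}},\qquad E_q=\sum_i\sum_{j\in\mathcal N_i}\Pi_iM_q(K^{(i)})\Pi_j\big(\mathcal R_{K^{(j)}}-\mathcal R_{K^{(i)}}\big).$$

**Lemma 2 (Splicing).** *Suppose $\|E_q\|_\infty\le\eta\le1/2$ for $q=0,1,2$. Then $\hat K$ is stabilizing, and the following hold for $q=0,1$.*

*(a) $R_q(\hat K)\le\bar R_q+C\eta(\bar R_q+N)$.*

*(b) If $\|Z_q\|_\infty\le\zeta$ and the rows of $E_0,E_1,E_2$ vanish outside a set $\mathcal T$ of agents, then $|R_q(\hat K)-\bar R_q|\le C(1+\zeta)^2|\mathcal T|$.*

Call a $\kappa$-network **matched** if $A=BK^\circ$ for some $K^\circ\in\mathcal K$ with $\|K^\circ\|\le\kappa$. For suitable $\kappa$, this holds when every agent is fully actuated and can read the states that drive it. The gain $K^\circ+s(K-K^\circ)$ then has closed loop $s(A-BK)$, so any stable closed loop can be scaled down to zero.

**Theorem 2.** *Consider a matched $\kappa$-network with $|\mathcal B(i,r)|\le\kappa r^2$ for all $i$ and all $r\ge1$. For every budget $\delta$,*
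$$\Gamma\le CN(\log N)^{-1/6}.$$
*If $G$ is a path, then $\Gamma\le CN^{7/8}$.*

**Remark 1 (No margin is assumed).** The hypotheses of Theorem 2 involve only the problem data. The proof uses only a bound on the total variance of $K^\pm$, so it allows large entries and nearly unstable modes in parts of the network. An interface must be wider where the variance is large. Quadratic growth ensures that such interfaces can still occupy a vanishing fraction of the agents (Appendix C).

## IV. The Role of the Graph

A uniform margin leads to the exact order of the worst-case gap. Call a $\kappa$-network **regular** if either $\Gamma=0$, or some critical pair is joined by a path of stabilizing gains $K(s)\in\mathcal K$, with $K(0)=K^-$ and $K(1)=K^+$, such that
$$\|K(s)\|\le\kappa,\qquad\|\mathcal R_{K(s)}\|_\infty\le\kappa,\qquad\|K(s)-K(s')\|\le\kappa|s-s'|. \tag{2}$$
For a matched network it suffices to check the first two bounds at $K^\pm$. The two segments through $K^\circ$ then satisfy (2) with $4\kappa$ in place of $\kappa$.

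The relevant graph parameter is
$$\beta(G)=\max_{g\in[-1,1]^{\mathcal V}}\ \max_{\theta\in[0,1]}\ \min_{S\subseteq\mathcal V}\Big(|\partial S|+|g(S)-\theta g(\mathcal V)|\Big). \tag{3}$$
It measures the cut needed to separate a prescribed share of a vertex weight. A weight on a single vertex shows that $\beta(G)\ge1/2$. Algorithm 1 turns a cut into a controller.

> **Algorithm 1: Splicing along a cut**
>
> **Inputs:** a path $K(\cdot)$ satisfying (2), a set $S\subseteq\mathcal V$, and an integer width $\ell$.
>
> 1. Set $s_i=\max\{0,\,1-\operatorname{dist}(i,S)/\ell\}$ for each agent $i$.
> 2. **Return** $\hat K_S=\sum_i\Pi_iK(s_i)$.

**Theorem 3.** *Let $G$ be any connected graph with degrees at most $\Delta$.*

*(a) Every regular $\kappa$-network on $G$ has $\Gamma\le C\beta(G)$. If $\Gamma>0$, then for some $S$ and some $\ell\le C$, Algorithm 1 returns a stabilizing gain with $R_1\le\delta$ and $R_0\le d^*+C\beta(G)$.*

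*(b) Some regular $\kappa$-network on $G$, with $\kappa$ depending only on $\Delta$, has $\Gamma\ge16\beta(G)/\Delta$.*

*(c) If $\beta(G)\ge\gamma N$ with $\gamma>0$, then some matched $\kappa$-network on $G$, with $\kappa$ depending only on $\Delta$ and $\gamma$, has $\Gamma\ge\gamma N/\Delta$.*

Theorem 1 shows that regularity cannot be dropped from part (a). Part (c) shows that Theorem 2 cannot hold on all bounded-degree graphs.

**Corollary 1.** *Fix $\Delta$, $\Lambda$, and a sufficiently large $\kappa$. Along any sequence of graphs, the worst-case gap over regular $\kappa$-networks is $o(N)$ if and only if the treewidth is $o(N)$. For standard topologies, it is as follows.*

| Graph | Worst-case gap |
|---|---|
| Path or ring | $\Theta(1)$ |
| Tree | $O(\log N)$, attained by complete binary trees |
| Planar graph | $O(\sqrt N)$, attained by square grids |
| Expander | $\Theta(N)$ |

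The proofs are in Appendices D and E.

## V. An Exact Test Case

The network behind Theorem 3(b) can be evaluated in closed form. Fix $g$ and $\theta$ as in (3), and let $n_i$ be the degree of agent $i$. The agent has two inputs, $u_i=a_i\nu_i$ and $v_i=b_ir_i$, whose gains $a_i,b_i$ are free. We take $R=I$. Five states evolve as
$$\nu_i\leftarrow0,\quad p_i\leftarrow2u_i,\quad \bar p_i\leftarrow2\nu_i,\quad r_i\leftarrow\sum_{j\in\mathcal N_i}p_j+\sqrt{n_i}\,\nu_i,\quad \bar r_i\leftarrow\sum_{j\in\mathcal N_i}\bar p_j .$$
Each receives independent unit-variance noise and has $Q$-entry $1$. The agent also has five meters.

| Linear form | Weights |
|---|---|
| $(p_i-5\nu_i/\sqrt{n_i})/2$, with meter state named $o_i$ | $(1,2)$ |
| $\sum_{j\in\mathcal N_i\setminus\{i\}}p_j$ | $(3,3)$ |
| $v_i$ | $(1,2)$ |
| $v_i-2\bar r_i+o_i$ | $(3-g_i,\ 3+g_i)$ |
| $v_i-2\bar r_i-o_i$ | $(3+g_i,\ 3-g_i)$ |

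Every gain gives $(A-BK)^4=0$. With sums over $j\in\mathcal N_i$, the stationary covariances are
$$\operatorname{Var}p_i=4a_i^2+1,\qquad\operatorname{Var}r_i=\sum_j(4a_j^2+2),\qquad\operatorname{Var}o_i=a_i^2+\text{const},$$
$$\operatorname{Cov}(r_i,\bar r_i)=4\sum_ja_j,\qquad\operatorname{Cov}(r_i,o_i)=2(a_i^2-1),\qquad\operatorname{Cov}(\bar r_i,o_i)=2a_i .$$
Define
$$\psi(a,b)=2(ab-1)^2+(a-b)^2,\qquad\Psi_i=\sum_{j\in\mathcal N_i}\psi(a_j,b_i),\qquad m_i=a_i-\tfrac12b_i(a_i^2-1).$$
Up to constants, the last two forms in the table have variances $b_i^2\operatorname{Var}r_i-16b_i\sum_ja_j+a_i^2\mp8m_i$. Adding all contributions gives
$$J_{0,i}=c_{0,i}+16(\Psi_i+g_im_i),\qquad J_{1,i}=c_{1,i}+64(\Psi_i-g_im_i). \tag{4}$$
The constants $c_{q,i}$ do not depend on the gains and are bounded in terms of $\Delta$.

Put $\mu=(2\theta-1)g(\mathcal V)$ and choose the budget $\delta=\sum_ic_{1,i}-64\mu$. With $d_0=\sum_ic_{0,i}+16\mu$, $\Psi=\sum_i\Psi_i$, and $\chi=\sum_ig_im_i-\mu$, we obtain
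$$\mathcal L=d_0+16(\Psi+\chi)+64\lambda(\Psi-\chi).$$
At $\lambda=1/4$ this equals $d_0+32\Psi$. Since $G$ is connected, its only minimizers are $a=b=\mathbf 1$ and $a=b=-\mathbf 1$. Averaging over these two with weights $\theta$ and $1-\theta$ cancels $\chi$, so the dual function never exceeds $d_0$. Evaluating $\mathcal L$ at $\lambda=0$ and $\lambda=1/2$ as well, we conclude that
$$d^*=d_0,\qquad\Phi\ge d_0+16(\Psi+|\chi|). \tag{5}$$

Let $\sigma_i=1$ if $a_i\ge0$, and $\sigma_i=-1$ otherwise. Then
$$|m_i-\sigma_i|\le\tfrac32\psi(a_i,b_i). \tag{6}$$
To check this, drop the index, assume $a\ge0$ by symmetry, and put $h=\max\{|ab-1|,|a-b|\}$. The identity $a^2-1=(ab-1)+a(a-b)$ gives $|a-1|\le h$. Hence $m-1=\frac12(a-1)[(1-ab)+(1-a)+(a-b)]$ has modulus at most $\frac32h^2$.

Now take a ring with even $N\ge100$, $g\equiv1$, and $\theta=1/2$. All agents are then identical. We compare two designs.

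- **Case 1: identical gains.** By (5) and (6), $\Phi-d^*\ge16N(3\psi+|m|)\ge16N$. The feasible gain $a=b=\mathbf 1$ attains this bound.
- **Case 2: two arcs.** Let $N/2+24$ consecutive agents use $(1,1)$ and the rest use $(-1,-1)$. Then $\Psi=\chi=48$, so $R_1=\delta$ and $R_0-d^*=1536$ for every such $N$.

The GDmax update of [4] commutes with rotations of the ring. Started from identical gains, it therefore stays at least $16N-1536$ above $p^*$. This is consistent with its stationarity guarantee. It contrasts with unstructured LQR, whose optimal controller inherits spatial invariance [12].

## VI. Conclusions

Network size alone does not make the dual and minimax formulations agree. It does so for matched networks of at most quadratic growth, and for regular networks of sublinear treewidth. In the regular class, the worst-case gap has order $\beta(G)$.

We have treated one risk constraint, zero-mean noise, and block-diagonal weights. Regularity is a condition on the Lagrangian minimizers, and we have not verified it for the microgrid model of [4]. We do not claim that the rates in Theorem 2 are tight. Whether that theorem extends to all graphs of sublinear treewidth remains open.

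## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* We have $R_0(K)\ge\kappa^{-2}\big(\|K\|_F^2+\sum_k\|(A-BK)^k\|_F^2\big)$. Hence the sublevel sets of $R_0$ are compact subsets of the stabilizing set, and all minima are attained.

Suppose $\lambda^*<\Lambda$, and let $K_\lambda$ minimize $\mathcal L(\cdot,\lambda)$ for $\lambda\in(\lambda^*,\Lambda]$. From $\mathcal L(K_\lambda,\lambda)\le d^*\le\mathcal L(K_\lambda,\lambda^*)$ we get $R_1(K_\lambda)\le\delta$. A limit point as $\lambda\downarrow\lambda^*$ is a minimizer $K^-$ at $\lambda^*$ with $R_1(K^-)\le\delta$. Likewise, if $\lambda^*>0$, there is a minimizer $K^+$ with $R_1(K^+)\ge\delta$.

If $\lambda^*\in\{0,\Lambda\}$, or if either gain meets the budget exactly, then one of these gains has $\Phi=d^*$. This contradicts $\Gamma>0$. ∎

*Lemma 2.* Put $Y=\sum_j\Pi_j\mathcal R_{K^{(j)}}$. The definitions give $M_q(\hat K)Y=Z_q+E_q$ and $Y-zZ_2=I$. Therefore
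$$(I-zM_2(\hat K))\,Y=I-zE_2 .$$
The right side is invertible for $|z|\le1$, so $\hat K$ is stabilizing and $\mathcal R_{\hat K}=Y(I-zE_2)^{-1}$. The function $X_q=M_q(\hat K)\mathcal R_{\hat K}$ thus satisfies
$$X_q-Z_q=(E_q+zZ_qE_2)(I-zE_2)^{-1}.$$
Moreover, $R_q(\hat K)=\|X_qW^{1/2}\|_2^2$ and $\bar R_q=\|Z_qW^{1/2}\|_2^2$. Part (a) follows from $\|X_q-Z_q\|_2\le2\eta(C\sqrt N+\|Z_q\|_2)$.

In part (b), for $|z|=1$, the matrix $X_q-Z_q$ has rank at most $C|\mathcal T|$ and norm at most $1+\zeta$. Hence
$$|\operatorname{tr}(X_qWX_q^*-Z_qWZ_q^*)|\le C(1+\zeta)^2|\mathcal T|.$$
Integrating over the unit circle proves the claim. ∎

### B. Proof of Theorem 1

*The coupling matrix.* On $\mathbb R^{2N}$, let $H_1$ apply $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ to each coordinate pair $(2i-1,2i)$. Let $H_2$ apply it to each pair $(2i,2i+1)$ and fix the two end coordinates. Their product $O=H_2H_1$ is a banded orthogonal matrix of the type used in [13].

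Rows $2i$ and $2i+1$ of $O$ have entries $\pm1/2$ in columns $2i-1,\dots,2i+2$. Each end row has two entries $\pm1/\sqrt2$. Put
$$T=2\begin{bmatrix}0&O\\O^\top&0\end{bmatrix},\qquad P=\operatorname{diag}(\epsilon_v)=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$
Then $T^2=4I$ and $PT=-TP$. The nonzero entries of $T$ have modulus at least $1$ and form a connected bipartite graph on $4N$ sites. Assign sites $2i-1,2i$ of both halves to agent $i$. Then $T$ couples only equal or adjacent agents.

*The network.* Site $v$ has states $y_v,\xi_v,\zeta_v$ and one input $u_v=a_vy_v$. With unit noise and unit state and input weights, let
$$y\leftarrow\xi-\tfrac34(u+Ty),\qquad\xi\leftarrow\zeta-2y,\qquad\zeta\leftarrow-\tfrac14(u+Ty).$$
Put $\alpha=\sqrt{9/2}$, and give each site three meters:

- $u_v$, with weights $(1,2)$;
- $u_v-\alpha\epsilon_vy_v$, with weights $(1000,1)$;
- $u_v+\alpha\epsilon_vy_v$, with weights $(1,1000)$.

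This is a $\kappa$-network for an absolute $\kappa$. The meters do not affect stability.

*Stabilizing gains.* The matrix $H=(\operatorname{diag}a+T)/4$ is symmetric. Each of its eigenvalues $h$ contributes the closed-loop factor $z^3+3hz^2+2z+h$.

By Jury's test, a real cubic $z^3+c_2z^2+c_1z+c_0$ is stable exactly when $|c_2+c_0|<1+c_1$ and $|c_1-c_0c_2|<1-c_0^2$. Here this means $1/2<h^2<9/16$. So $a$ is stabilizing exactly when
$$\big\|(\operatorname{diag}a+T)^2-\tfrac{17}2I\big\|<\tfrac12 .$$
The gains $a=\pm\alpha\epsilon$ make the left side zero.

For any stabilizing gain, the diagonal entries give $4<a_v^2<5$. The off-diagonal entries give $|a_v+a_w|<1/2$ whenever $T_{vw}\ne0$, so adjacent sites have opposite signs. By connectivity, the numbers $\epsilon_va_v$ are all positive or all negative. Call these the positive and negative classes.

*Cost and risk.* Let $U$ be the total variance of $y,\xi,\zeta$ plus twice that of $u$. Let $V_\pm=\sum_v(a_v\mp\alpha\epsilon_v)^2\operatorname{Var}y_v$. Then $R_0=k_0+X$ and $R_1=k_1+4Y$, where $k_0\le8000N$ and $k_1$ are constants, and
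$$X=U+1000V_++V_-,\qquad Y=U+V_++1000V_- .$$
Conjugation by $\operatorname{diag}(P,-P,P)$ takes the closed loop of $(y,\xi,\zeta)$ at $a$ to minus the closed loop at $-a$. The variances of these states therefore agree, and $Y(a)=X(-a)$.

Write $\Sigma_y=\sum_v\operatorname{Var}y_v\ge4N$. Since $\|H\|<1$, the dynamics bound the total variances of $\zeta,\xi,u$ by $2\Sigma_y$, $13\Sigma_y$, and $5\Sigma_y$. Thus $U\le26\Sigma_y$.

We also have $|a_v|+\alpha>4$ and $\big||a_v|-\alpha\big|<1/8$. On the negative class, this gives $V_+\ge16\Sigma_y$ and $V_-\le V_+/1000$. Consequently,
$$X\ge64000N,\qquad Y\le4V_+\le X/250 .$$

*The gap.* Let $a^*$ minimize $X$ over the negative class, with value $\mu$. Choose $\delta$ so that the constraint reads $Y\le\mu/2$. Then $a^*$ is strictly feasible. On the positive class $Y\ge\mu$, so $\Phi\ge k_0+2\Lambda\mu$ there. Hence $p^*=k_0+\mu\le9\mu/8$.

Average the Lagrangians of $a^*$ and $-a^*$ with weights $2/3$ and $1/3$. The averaged $Y$ is below $\mu/2$, and the averaged $X$ is at most $0.67\mu$. Thus $d^*\le k_0+0.67\mu$, and $\Gamma\ge0.33\mu\ge p^*/4\ge N$. ∎

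### C. Proof of Theorem 2

Assume $\Gamma>0$ and take a critical pair. Then $\delta>0$ and $d^*\ge0$, so $\Gamma\le\Phi(K^\circ)\le CN$. We may therefore assume that $N$ is large. Put
$$h=\lfloor(\log_2N)/10\rfloor,\qquad\varepsilon=h^{-1/6}.$$

*Step 1: Local variances.* Comparing Lagrangians with $K^\circ$ gives $R_0(K^\pm)\le CN$, and hence $R_1(K^\pm)\le CN$. Define
$$e_i=\sum_\pm\big(\|\Pi_i\mathcal R_{K^\pm}\|_2^2+\|\Pi_iK^\pm\|_F^2\big).$$
Then $e_i\ge1$ and $e(\mathcal V)\le CN$. Let $F_\pm=A-BK^\pm$ and $K^\pm(s)=K^\circ+s(K^\pm-K^\circ)$. For $s\in[0,1]$,
$$\|\Pi_iF_\pm^k\|\le\sqrt{e_i},\qquad\|\Pi_iM_q(K^\pm(s))\|\le C\sqrt{e_i}. \tag{7}$$
The closed loop of $K^\pm(s)$ is $sF_\pm$, so $\Sigma_{K^\pm(s)}\preceq\Sigma_{K^\pm}$. For a fixed covariance, the input cost is convex in the gain. These two facts give
$$J_{q,i}(K^\pm(s))\le J_{q,i}(K^\pm)+C(1-s)\,e(\mathcal N_i). \tag{8}$$
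At $s=0$ we also have $J_{q,i}(K^\circ)\le C$.

*Step 2: Clusters.* We use ball growing [14] with $\tau=\varepsilon4^{-h}$. In the graph induced by the unassigned agents, pick a center. Take the least radius $r\ge0$ at which increasing the radius by one multiplies the size of the ball by at most $1+\tau$. Remove the ball of radius $r$ as a cluster, and repeat.

If $r\ge1$, then $(1+\tau)^r\le\kappa r^2$, so $r\le C\tau^{-2}$. Each cluster therefore has at most $C\tau^{-4}\le C\varepsilon^{-4}N^{4/5}\le\varepsilon N$ agents. At most $\Delta\tau N$ edges join different clusters. Their endpoints form a nonempty set $\mathcal Z$ with $|\mathcal Z|\le2\Delta\tau N$.

*Step 3: A weighted distance.* Give edge $\{i,j\}$ the length $1/(e_i+e_j)$, and let $D_i$ be the resulting distance from $i$ to $\mathcal Z$. We claim that
$$|\{i:D_i\le\varepsilon^{-5}\}|\le C\varepsilon N. \tag{9}$$
The proof is a discrete length–area argument. At most $\kappa4^{h+1}|\mathcal Z|\le C\varepsilon N$ agents lie within $2^{h+1}$ hops of $\mathcal Z$.

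For any other agent $i$, consider a simple path from $i$ to $\mathcal Z$. For $1\le k\le h$, its edges numbered $2^k+1,\dots,2^{k+1}$ lie in $\mathcal B(i,2^{k+1})$. By Cauchy–Schwarz, their total length is at least $1/f_k(i)$, where
$$f_k(i)=2\cdot4^{-k}\,e\big(\mathcal B(i,2^{k+1})\big).$$
Summing over $k$ and applying Cauchy–Schwarz again gives $1/D_i\le h^{-2}\sum_kf_k(i)$. Quadratic growth gives $\sum_if_k(i)\le CN$ for each $k$. So the sum of $1/D_i$ over these agents is at most $CN/h=C\varepsilon^6N$, which proves (9).

*Step 4: The interface.* The layers $\mathcal T_t=\{i:t<\varepsilon^4D_i<t+1\}$, for integers $0\le t\le1/\varepsilon$, are disjoint. One of them therefore satisfies $\sum_{i\in\mathcal T_t}e(\mathcal N_i)\le C\varepsilon N$. For this $t$, put
$$s_i=\min\big\{1-\varepsilon,\ \max\{0,\ \varepsilon^4D_i-t\}\big\}.$$
Then $s=0$ on $\mathcal Z$, and by (9) at most $C\varepsilon N$ agents have $s_i=0$. Every agent with $0<s_i<1-\varepsilon$ lies in $\mathcal T_t$. Adjacent agents satisfy
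$$|s_i-s_j|\le\varepsilon^4/(e_i+e_j). \tag{10}$$

*Step 5: Choosing a gain in each cluster.* Expand both equations of (1) into sums of local terms, and allow a separate $\theta\in[0,1]$ for each cluster. The solutions form a nonempty polytope defined by two equations in a cube. At a vertex, at most two clusters have fractional $\theta$. This is the usual Shapley–Folkman rounding [6], [7].

Reset $s=0$ on the fractional clusters and let their agents select $K^\circ$. This preserves (10). In every other cluster, let $K^{(i)}=K^-(s_i)$ if $\theta=0$, and $K^{(i)}=K^+(s_i)$ if $\theta=1$. Use $J_{q,i}\le C$ where $s_i=0$, and (8) elsewhere. Since all local terms are nonnegative,
$$\bar R_0\le d^*+C\varepsilon N,\qquad\bar R_1\le\delta+C\varepsilon N. \tag{11}$$
Both right sides are at most $CN$, by (1).

*Step 6: Stability.* Adjacent agents in different clusters both select $K^\circ$, so their edge contributes nothing to $E_q$. For an edge within a cluster,
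$$\Pi_j(\mathcal R_{K^{(j)}}-\mathcal R_{K^{(i)}})=\sum_{k\ge1}z^k(s_j^k-s_i^k)\,\Pi_jF_\pm^k .$$
By (7) and (10), the coefficient of $z^k$ in $\Pi_iE_q$ has norm at most $C\varepsilon^4k(1-\varepsilon)^{k-1}$. It is supported in $\mathcal B(i,k+1)$.

Suppose a matrix has block rows of norm at most $b$, with row $i$ supported in $\mathcal B(i,r)$. Its norm is then at most $b\sqrt\kappa\,r$, because $\sum_i\|\Pi_{\mathcal B(i,r)}x\|^2\le\kappa r^2\|x\|^2$. Hence
$$\|E_q\|_\infty\le C\varepsilon^4\sum_{k\ge1}k(k+1)(1-\varepsilon)^{k-1}\le C\varepsilon .$$
For large $N$, Lemma 2(a) applies. Together with (11), it gives $\Phi(\hat K)\le d^*+C\varepsilon N$, which is the first claim.

*The path.* Take $\varepsilon=N^{-1/8}$. As clusters, use consecutive intervals of $\lfloor\varepsilon^{-7}\rfloor$ agents, with the last one possibly shorter. With $r=\lceil\varepsilon^{-6}\rceil$, at most $C\varepsilon N$ agents lie within $r$ hops of $\mathcal Z$.

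For every other agent, the first $r$ edges of a path to $\mathcal Z$ give $1/D_i\le2e(\mathcal B(i,r))/r^2$. These bounds sum to at most $CN/r$, so (9) holds. Steps 4–6 are unchanged. ∎

### D. Proof of Theorem 3

*(a)* Assume $\Gamma>0$. In Algorithm 1, let $\mathcal V_p=\{i:s_i=p/\ell\}$ for $0\le p\le\ell$. Adjacent agents lie in equal or consecutive levels, so
$$\Pi_{\mathcal V_p}E_q=\sum_{|p'-p|=1}\Pi_{\mathcal V_p}M_q(K(p/\ell))\,\Pi_{\mathcal V_{p'}}\big(\mathcal R_{K(p'/\ell)}-\mathcal R_{K(p/\ell)}\big).$$
By (2) and the resolvent identity, this has norm at most $C/\ell$. Stacking the $\ell+1$ levels gives $\|E_q\|_\infty\le C/\sqrt\ell$. Similarly, $\|Z_q\|_\infty\le C\sqrt\ell$. Fix a constant $\ell$ for which $\|E_q\|_\infty\le1/2$.

Let $\mathcal T$ consist of the agents within $\ell$ hops of an endpoint of a cut edge, so that $|\mathcal T|\le C|\partial S|$. Outside $\mathcal T$, the rows of $E_q$ vanish and $s$ is the indicator of $S$. Also, (2) gives $J_{q,i}(K(s))\le C$. Lemma 2(b) therefore yields
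$$\Big|R_q(\hat K_S)-\sum_{i\in S}J_{q,i}(K^+)-\sum_{i\notin S}J_{q,i}(K^-)\Big|\le C_1|\partial S|. \tag{12}$$
We choose the constant $C_1$ large enough to bound every $J_{1,i}(K^\pm)$ as well.

Apply (12) to $S$ and to its complement. At $\lambda^*$, the two Lagrangians sum to at most $2d^*+C|\partial S|$. Each is at least $d^*$, so
$$\mathcal L(\hat K_S,\lambda^*)\le d^*+C|\partial S|. \tag{13}$$

Write $\beta=\beta(G)$ and put $g_i=(J_{1,i}(K^+)-J_{1,i}(K^-))/C_1$. By (3) and (12), every target $\tau\in[R_1(K^-),R_1(K^+)]$ admits a set $S$ with $|\partial S|\le\beta$ and $|R_1(\hat K_S)-\tau|\le C_1\beta$.

Take $\tau=\delta-C_1\beta$. If this is below $R_1(K^-)$, take $S=\emptyset$ instead, so that $\hat K_S=K^-$. In both cases $0\le\delta-R_1(\hat K_S)\le2C_1\beta$. By (13), $\Phi(\hat K_S)=R_0(\hat K_S)\le d^*+C\beta$.

*(b)* Use the network of Sec. V, with $g,\theta$ attaining the maximum in (3). The segment between its two Lagrangian minimizers satisfies (2), because the gains are bounded and $(A-BK)^4=0$. So the network is regular, with $\kappa$ depending only on $\Delta$.

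Given any gain, let $S=\{i:\sigma_i=1\}$. By (6),
$$2|g(S)-\theta g(\mathcal V)|=\Big|\sum_ig_i\sigma_i-\mu\Big|\le|\chi|+\tfrac32\Psi .$$
If $\{i,j\}\in\partial S$, then one of $a_ib_i$ and $a_jb_i$ is nonpositive, so $\psi(a_i,b_i)+\psi(a_j,b_i)\ge2$. Summing over both orientations of all cut edges gives $4|\partial S|\le\Delta\Psi$. Thus
$$\beta(G)\le\Delta(\Psi+|\chi|). \tag{14}$$
Combining this with (5) proves the claim.

*(c)* In the same network, give each state an additional input with cost weight $\omega\ge1$. This input enters that state with coefficient $1$ and may read exactly the states appearing in its row of $A$. These inputs can cancel $A$, so the network is matched. Denote their gains by $\vartheta$. Since $\vartheta=0$ is allowed, $d^*\le d_0$. In this part, $C$ depends only on $\Delta$.

Let $K$ minimize $\Phi$. Since $\gamma\le1$, we may assume $\Phi(K)\le d_0+N$. Then $\Sigma_K\succeq W$ implies
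$$\|a\|^2+\|b\|^2+\omega\|\vartheta\|^2\le CN. \tag{15}$$
Call agent $i$ *good* if all gains of agents in $\mathcal N_i$ satisfy $|a_j|,|b_j|\le L$ and $|\vartheta|\le\tau$. Apart from the nonnegative cost of the new inputs, $J_{q,i}$ is a polynomial in these gains. Its degree and coefficients are bounded in terms of $\Delta$.

Given $\varepsilon>0$, make three choices in order:

1. By (15), choose $L$ so that the bound on $a,b$ fails for at most $\varepsilon N$ agents.
2. Choose $\tau$ so that, at good agents, $J_{q,i}$ is at least its value in (4) minus $\varepsilon$.
3. By (15), choose $\omega$ so that the bound on $\vartheta$ fails for at most $\varepsilon N$ agents.

At agents that are not good, use $J_{q,i}\ge0$. Restrict the sums over $i$ in $\Psi$ and $\chi$ to good agents. The inequalities in (5) and (14) then hold with additive errors of at most $C\varepsilon N$. Hence $\Gamma\ge16\gamma N/\Delta-C\varepsilon N$, and a small $\varepsilon$ completes the proof. ∎

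### E. Proof of Corollary 1

By Theorem 3, it suffices to estimate $\beta(G)$. We use the following standard facts.

- An $n$-vertex planar graph has $O(\sqrt n)$ vertices whose removal leaves components of size at most $2n/3$ [15].
- An $n$-vertex graph of treewidth at most $k$ has at most $k+1$ vertices whose removal leaves components of size at most $n/2$ [16].
- Suppose that, for every set $U$ of $3k+1$ vertices, one can remove at most $k$ vertices so that no component contains more than $2k$ vertices of $U$. Then the treewidth is at most $4k$ [16].

*Upper bounds.* In any ordering of the vertices, some prefix $S$ has $|g(S)-\theta g(\mathcal V)|\le1$. So $\beta(G)$ exceeds the largest prefix cut by at most $1$. This settles paths and rings.

In general, list a separator first, and then list the remaining components recursively, one after another. The edges of any prefix cut are covered by one separator from each level of the recursion. For planar graphs, this gives $\beta=O(\sqrt N)$. For treewidth $k$, stop at pieces of size at most $k+1$, which gives $\beta=O(k\log(2N/k))$. This is $O(\log N)$ for trees, and it is $o(N)$ whenever $k=o(N)$.

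*Lower bounds.* Put $k=\lceil2\beta\rceil+1$. For a set $U$ of $3k+1$ vertices, apply (3) to the indicator of $U$ with $\theta=1/2$. Remove one endpoint of each cut edge. Every remaining component contains at most $(3k+1)/2+\beta\le2k$ vertices of $U$. Hence the treewidth is at most $8\beta+8$.

Taking $g\equiv1$ and $\theta=1/2$ gives
$$\beta\ge\min\Big\{N/6,\ \min_{N/3\le|S|\le2N/3}|\partial S|\Big\}.$$
This is $\Omega(\sqrt N)$ on square grids and $\Omega(N)$ on expanders. The reverse bound $\beta\le N$ follows from $S=\emptyset$.

Finally, a complete binary tree has $h=\log_2(N+1)$ distinct subtree sizes, and $|S|$ is a signed sum of at most $|\partial S|+1$ of them. Put $k=\lfloor h/100\rfloor+1$. Sets with $|\partial S|<k$ have at most $\binom{2h+k}{k}=O(\sqrt N)$ distinct cardinalities. Some value $\theta N\in[0,N]$ is at distance $\Omega(\sqrt N)$ from all of these. With $g\equiv1$, this gives $\beta=\Omega(\log N)$. ∎
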